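# Mini-batch Stochastic Gradient Descent for Arbitrary Sums of Gaussian Process Kernels: Sharp Error Floors and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch stochastic gradient descent (SGD) is a cheap way to fit the variance parameters of a Gaussian process. Its known guarantees require a prescribed eigendecay and, for a sum of kernels, kernel matrices that commute. We remove both requirements. For any finite sum of bounded kernels and any input distribution, we give a formula, exact up to constants, for the minimax risk of estimating any linear combination of the variances. SGD with minibatches of size $m$ reaches the minimax risk of $m$ observations, so it learns every combination that any estimator can learn. A lower bound shows that this error floor is sharp at rates slower than the parametric one, when all variances are learnable. Finally, we show that reweighting the stochastic gradient removes the floor. If the input distribution is known, every minibatch size $m\ge2$ then attains the minimax rate of the full sample.

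## 1 Introduction

Gaussian process (GP) models are often built by adding kernels, for instance one per covariate or one per spatial scale. The weight of each kernel and the noise variance are then fitted by maximum likelihood, at a cost of $O(n^3)$ per gradient for $n$ observations. A much cheaper procedure follows the likelihood gradient of a random minibatch of $m$ observations. Since the observations are correlated, this gradient is biased, and the standard analysis of SGD does not apply.

Chen, Zheng, Al Kontar and Raskutti (2022) showed that the procedure nevertheless works for one kernel with exponential eigendecay. After $K$ iterations, the squared error is $O(K^{-1}+m^{-1/2+\varepsilon})$ for the noise variance and $O(K^{-1}+(\log m)^{-1/2+\varepsilon})$ for the signal variance. Under sufficiently fast polynomial eigendecay they recover the noise variance only.

For a sum of kernels they assume that the kernel matrices share their eigenvectors on every sample, and they leave the general case as an open problem. The assumption is severe. If two kernels equal one on the diagonal, the commutator of their matrices on the sample $(x,x',x)$ has the entry $k_2(x,x')-k_1(x,x')$. No two distinct normalized kernels therefore satisfy it.

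This paper solves the open problem, with no condition on eigenvectors or eigenvalues.

### 1.1 Main Contributions

The results are stated through an explicit rate $r_N(u)$, defined in (4), for estimating a linear combination $u^\top\theta^*$ of the variances from $N$ observations.

- **Convergence guarantees.** For every sum of bounded kernels, SGD reaches mean squared error $O(r_m(u))$, and we give conditions under which it does no better (Theorem 3.1). The minimax risk is of order $r_n(u)$, and we determine when it tends to zero (Theorem 3.2).
  - **Proof technique for the curvature.** We compute the expected Fisher information up to constants, using a block factorization and a test matrix made of pairwise weights. No empirical eigenvalue is estimated.
  - **Proof technique for the statistical error.** A leave-one-out bound at complex parameter values controls the gradient error uniformly, without diagonalizing anything.
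- **Removal of the floor.** A reweighted stochastic gradient has error $O(r_N(u))$ with $N=\min\{n,\lfloor m\sqrt K\rfloor\}$. For large $K$ this is minimax optimal for every sum of kernels and every $u$ (Theorem 3.6).
- **Faster rates in the cases already studied.** The table gives squared errors for the unweighted algorithm with diagonal scaling. Here $\tau=K^{-2}+(mK)^{-1}+n^{-1}$, and each noise bound also holds for the squared norm of the full gradient.

| Parameter and eigendecay | Chen et al. (2022) | This paper |
|---|---|---|
| Noise, $e^{-bj}$ | $K^{-1}+m^{-1/2+\varepsilon}$ | $\tau+m^{-2}\log^2m$ |
| Noise, $j^{-2b}$ | at best the same, $b>(3+\sqrt{21})/4$ | $\tau+m^{-2+1/b}$, $b>1/2$ |
| Signal, $e^{-bj}$ | $K^{-1}+(\log m)^{-1/2+\varepsilon}$ | $K^{-2}+(\log m)^{-1}$, sharp floor |
| Signal, $j^{-2b}$ | no guarantee | $K^{-2}+m^{-1/(2b)}$, sharp floor |
| Noncommuting kernels | no guarantee | $r_m(u)$ as $K\to\infty$ |

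### 1.2 Related Work

- **Stochastic training of GPs.** The closest work is Chen et al. (2022). Cao et al. (2022) subsample a Vecchia likelihood. Shoham and Avron (2025) remove the minibatch bias for kernels with a finite-dimensional feature space. We allow infinite rank and bound the estimation error.
- **Estimation on a fixed domain.** Which covariance parameters can be learned is governed by the Feldman–Hájek theorem (see Stein, 1999). Rates with observation noise are known for Matérn models (Tang et al., 2021). Castruccio (2026) proves efficiency of full-data likelihood methods for stationary fields with power-law spectra. Chen, Mu, Li and Li (2023) study identifiability of Matérn mixtures. Our bounds concern minibatch algorithms, need no stationarity, and have constants that are uniform over kernels.
- **Variance components.** Our Fisher scaling is a projected minibatch form of scoring (Anderson, 1973). The reweighted method is a quadratic estimator in the tradition of Rao (1971) and of pairwise composite likelihood (Varin et al., 2011). The new ingredient is a choice of pairwise weights that loses only a constant factor for every bounded kernel. The use of a test function built from the population operator has a precedent in the learning-curve bounds of Opper and Vivarelli (1999).

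### 1.3 Organization

Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 presents the key lemmas and proves the two central theorems. Sections 5 to 7 discuss implementation and open problems, and conclude. The appendices contain all remaining proofs.

## 2 Problem Setup

**Notation.** We write $|\cdot|$ for vector norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Hilbert–Schmidt norm. For a positive semidefinite matrix $S$, let $\|h\|_S^2=h^\top Sh$. Coordinate vectors are $e_l$, and $(v\otimes w)z=\langle w,z\rangle v$.

Let $k_1,\dots,k_M$ be known kernels and put $p=M+1$. We observe $(x_i,y_i)_{i\le n}$, where

$$f\sim\mathcal{GP}\Big(0,\sum_{l\le M}\theta_l^*k_l\Big),\qquad x_i\sim\mu,\qquad \epsilon_i\sim\mathcal N(0,\theta_p^*),\qquad y_i=f(x_i)+\epsilon_i .$$

The process, the inputs and the errors are all independent. For $\xi\subset[n]$, let $\mathbf K_\xi^{(l)}$ be the matrix of $k_l$ at the inputs $X_\xi$, and set

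$$\mathbf K_\xi(h)=\sum_{l\le M}h_l\mathbf K_\xi^{(l)}+h_pI,\qquad \ell_\xi(\theta)=\tfrac12y_\xi^\top\mathbf K_\xi(\theta)^{-1}y_\xi+\tfrac12\log\det\mathbf K_\xi(\theta).$$

The full loss is $\ell=\ell_{[n]}/n$. The minibatch gradient $G_\xi=\nabla\ell_\xi$ splits as

$$G_\xi(\theta)=F_\xi(\theta)(\theta-\theta^*)-Z_\xi(\theta),\tag{1}$$

where, with $\mathbf K=\mathbf K_\xi(\theta)$,

$$h^\top F_\xi(\theta)g=\tfrac12\operatorname{tr}\big[\mathbf K^{-1}\mathbf K_\xi(h)\mathbf K^{-1}\mathbf K_\xi(g)\big],$$

$$h^\top Z_\xi(\theta)=\tfrac12\operatorname{tr}\big[\mathbf K^{-1}\mathbf K_\xi(h)\mathbf K^{-1}(y_\xi y_\xi^\top-\mathbf K_\xi(\theta^*))\big].$$

The Fisher information of $N$ observations is $\mathcal I_N(\theta)=\mathbb EF_\xi(\theta)$ with $|\xi|=N$.

### 2.1 Minibatch SGD Algorithm

Let $\Theta=[\theta_{\min},\theta_{\max}]^p$ with $0<\theta_{\min}<\theta_{\max}$, and let $2\le m\le n$. The minibatches $\xi_1,\xi_2,\dots$ are uniform $m$-subsets of $[n]$, independent of each other and of the data. Let $\Pi_S$ be the projection onto $\Theta$ in the norm $\|\cdot\|_S$.

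> **Algorithm 1 (Minibatch SGD).** Fix $\theta^{(0)}\in\Theta$ and let $\alpha_k=\alpha_1/k$. For $k=1,\dots,K$, set
> $$\theta^{(k)}=\Pi_{S_k}\big(\theta^{(k-1)}-\alpha_kS_k^{-1}G_{\xi_k}(\theta^{(k-1)})\big).$$

We write $\Delta_k=\theta^{(k)}-\theta^*$.

### 2.2 Scaling Methods

Under *fixed scaling*, $S_k=S$ is a deterministic positive definite matrix. The choice $S=\operatorname{diag}(s_1,\dots,s_p)$ gives the algorithm of Chen et al., with the coordinates clipped to $[\theta_{\min},\theta_{\max}]$. They assume that the iterates stay in $\Theta$, and then the clipping is inactive.

Under *Fisher scaling*, $S_k=F_{\xi_k}(\theta^{(k-1)})+I$ and $\alpha_1=1$. Both scalings cost $O(m^3)$ per iteration.

## 3 Theoretical Guarantees

Two assumptions are in force throughout.

**Assumption 3.1 (Bounded kernels).** For each $l$, $k_l(x,x')=\langle\phi_l(x),\phi_l(x')\rangle$ for a measurable map $\phi_l$ into a separable Hilbert space $\mathcal H_l$, and $k_l(x,x)\le1$.

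**Assumption 3.2 (Bounded parameters).** $\theta^*\in\Theta$.

Unless stated otherwise, the positive constants $c,C,C_0,\dots$ depend only on $M,\theta_{\min},\theta_{\max}$. In particular, they do not depend on the kernels or on $\mu$.

We now define the rate. Let $\mathcal H=\bigoplus_l\mathcal H_l$, $\phi=(\phi_1,\dots,\phi_M)$ and $\Sigma=\mathbb E\,\phi(x)\otimes\phi(x)$. For $h\in\mathbb R^p$, let $D_h$ act on $\mathcal H_l$ as multiplication by $h_l$. For an integer $N\ge2$, put

$$R=(I+N\Sigma)^{-1},\qquad Q=I-R,\qquad \beta_h(x)=h_p+\langle R\phi(x),D_hR\phi(x)\rangle .$$

Define the $p\times p$ matrix $J_N$ by

$$h^\top J_Ng=\operatorname{tr}(D_hQD_gQ)+N\,\mathbb E[\beta_h(x)\beta_g(x)].\tag{2}$$

The first term has a spectral form. Let $T_l$ be the integral operator of $k_l$ on $L^2(\mu)$, and let $T=\sum_lT_l$ and $T(h)=\sum_{l\le M}h_lT_l$. Let $(\lambda_j,\varphi_j)$ be the eigenpairs of $T$ with $\lambda_j>0$. The vectors $\lambda_j^{-1/2}\mathbb E[\varphi_j(x)\phi(x)]$ are an orthonormal eigenbasis of $\Sigma$ on $(\ker\Sigma)^\perp$. Hence

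$$\operatorname{tr}(D_hQD_hQ)=\sum_{i,j}\frac{\langle\varphi_i,T(h)\varphi_j\rangle^2}{(\lambda_i+\frac1N)(\lambda_j+\frac1N)}=\big\|(T+\tfrac1N)^{-1/2}T(h)(T+\tfrac1N)^{-1/2}\big\|_F^2.\tag{3}$$

The rate is

$$r_N(u)=u^\top H_N^{-1}u=\sup_{g\ne0}\frac{(u^\top g)^2}{\|g\|_{H_N}^2},\qquad H_N=J_N+I.\tag{4}$$

We also use the effective dimensions $d_l(N)=\operatorname{tr}[T_l(T_l+1/N)^{-1}]$ and $d(N)=\operatorname{tr}Q$. Since $\operatorname{tr}T_l\le1$, the ratio $d_l(N)/N$ is at most one and decreases to zero. Moreover $\operatorname{tr}(D_{e_l}Q)=\operatorname{tr}[T_l(T+1/N)^{-1}]\le d_l(N)$, so $d(N)\le\sum_ld_l(N)$.

### 3.1 Arbitrary Sums of Kernels

**Theorem 3.1 (Convergence of parameter iterates, arbitrary kernels).** *Consider Algorithm 1 and any $u\in\mathbb R^p$.*

1. *For every fixed scaling and every $\alpha_1>0$,*
$$\mathbb E\limsup_{K\to\infty}(u^\top\Delta_K)^2\le Cr_m(u).$$
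2. *Under Fisher scaling, $\mathbb E(u^\top\Delta_K)^2\le Cr_m(u)$ for every $K\ge1$.*
3. *There is $C_0$ with the following property. Let $\theta^*$ be at distance $\delta>0$ from the boundary of $\Theta$. Suppose that, for some integer $L\ge1$,*
$$Lr_{Lm}(u)\ge C_0r_m(u),\qquad\lambda_{\min}(J_m)\ge C_0(L^3+\delta^{-3}).\tag{5}$$
*Then for every fixed scaling, every $\alpha_1>0$ and every $n\ge m$,*
$$\mathbb E\liminf_{K\to\infty}(u^\top\Delta_K)^2\ge c\,r_m(u)/L .$$

**Remark 3.1.** The first condition in (5) says that $r_N(u)$ decays more slowly than $1/N$. It holds with a constant $L$ if $r_N(u)\asymp N^{-a}(\log N)^{-a'}$ with $a<1$. The second holds for large $m$ if every variance is learnable in the sense of the next theorem. Parts 1 and 3 then match.

Define the subspace

$$\mathcal V=\Big\{h\in\mathbb R^p:\ h_p=0,\ \sum_{i,j}\frac{\langle\varphi_i,T(h)\varphi_j\rangle^2}{\lambda_i\lambda_j}<\infty\Big\}.$$

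The series is the classical Feldman–Hájek quantity.

**Theorem 3.2 (Minimax lower bound and learnable parameters).** *Every estimator $\hat\psi$ based on the $n$ observations, even one that knows $\mu$, satisfies*

$$\sup_{\theta^*\in\Theta}\mathbb E(\hat\psi-u^\top\theta^*)^2\ge c\,r_n(u).$$

*If $u\perp\mathcal V$, then $r_N(u)\to0$ as $N\to\infty$. Otherwise no sequence of estimators of $u^\top\theta^*$ is consistent at every point of $\Theta$.*

**Remark 3.2.** As $m\to\infty$, SGD thus learns every linear combination that can be learned at all. The noise variance is always learnable. A single signal variance is learnable exactly when $T$ has infinite rank.

For two kernels, take stationary kernels on the circle with uniform inputs and Fourier coefficients of order $|j|^{-2b_1}$ and $|j|^{-2b_2}$, where $b_1<b_2$. The first weight is always learnable. The second is learnable exactly when $b_2-b_1\le1/4$.

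### 3.2 Kernels with Exponential or Polynomial Eigendecay

When $H_m$ is comparable to the diagonal matrix of effective dimensions, diagonal scaling has a guarantee at every iteration.

**Theorem 3.3 (Convergence of parameter iterates, diagonal scaling).** *Suppose that $S=\operatorname{diag}(s_1,\dots,s_p)$ satisfies*

$$\kappa^{-1}\operatorname{diag}\big(1+d_1(m),\dots,1+d_M(m),m\big)\preceq S\preceq\kappa H_m .$$

*If $\alpha_1$ exceeds a constant depending only on $M,\theta_{\min},\theta_{\max},\kappa$, then for all $l\le p$ and $K\ge1$,*

$$\mathbb E(\theta_l^{(K)}-\theta_l^*)^2\le C\big(K^{-2}+s_l^{-1}\big).$$

*Here $C$ also depends on $\kappa$ and $\alpha_1$.*

Call the model *additive* if $x=(x^1,\dots,x^M)$, each $k_l$ depends only on the block $x^l$, and $\mu\ge w_0\,\mu_1\otimes\dots\otimes\mu_M$ for some $w_0>0$, where the $\mu_l$ are the marginals. The blocks may be dependent. Every model with $M=1$ is additive.

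**Corollary 3.4 (Additive models).** *In an additive model, suppose that the $j$th eigenvalue of each $T_l$ is of order $e^{-b_lj}$ with $b_l>0$, or of order $j^{-2b_l}$ with $b_l>1/2$. Put $s_l(N)=\log N$ in the first case and $s_l(N)=N^{1/(2b_l)}$ in the second, and let $s_p(N)=N$. Then, with constants also depending on $w_0$ and the decay bounds:*

1. *$r_N(e_l)\asymp1/s_l(N)$, and Theorem 3.3 applies with $s_l=s_l(m)$.*
2. *If $l\le M$, $\theta^*$ is interior and $m$ is large enough, then $\mathbb E\liminf_K(\theta_l^{(K)}-\theta_l^*)^2\asymp1/s_l(m)$ for every fixed scaling.*

**Remark 3.3.** With shared eigenvectors, Chen et al. obtain a guarantee for only one signal variance, that of the kernel with the slowest decay. In an additive model each kernel is learned at its own rate, however rough the others are.

### 3.3 Noise Variance and Full Gradient

**Theorem 3.5 (Convergence of noise variance and full gradient, arbitrary kernels).** *Let $S$ be diagonal with $s_p=m$ and arbitrary $s_1,\dots,s_M>0$. Let $\alpha_1\ge4\theta_{\max}^2$. Then for every $K\ge1$,*

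$$\mathbb E(\theta_p^{(K)}-\theta_p^*)^2+\mathbb E|\nabla\ell(\theta^{(K)})|^2\le C\left[\frac1{K^2}+\frac1{mK}+\frac1n+\frac{(1+d(m))^2}{m^2}\right],$$

*where $C$ also depends on $\alpha_1$.*

**Remark 3.4 (Mode of convergence).** Our bounds are in mean square, whereas those of Chen et al. hold outside an event whose probability bound grows linearly in $K$. Markov's inequality turns ours into probability bounds with no such factor. We do not prove exponential tails.

### 3.4 Effect of Reweighting

The floor in Theorem 3.1 can be removed by weighting the pairs in a minibatch as if they belonged to a sample of a larger size $N$. With $R$ and $\beta_h$ as in (2), let $\Gamma_h=N\,\mathbb E[\beta_h(x)\,\phi(x)\otimes\phi(x)]$ and

$$a_h(x,x')=\langle R\phi(x),(D_h+\Gamma_h)R\phi(x')\rangle-\big(\beta_h(x)+\beta_h(x')\big)\langle\phi(x),R\phi(x')\rangle .$$

For $|\xi|=s\ge2$, define $U_\xi\in\mathbb R^p$ by

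$$h^\top U_\xi=\frac{N^2}{s(s-1)}\sum_{i,j\in\xi,\ i\ne j}a_h(x_i,x_j)y_iy_j+\frac Ns\sum_{i\in\xi}\beta_h(x_i)y_i^2 .$$

The weights depend only on the kernels, $\mu$ and $N$.

> **Algorithm 2 (Reweighted minibatch SGD).** Let $N=\min\{n,\lfloor m\sqrt K\rfloor\}$. For $k=1,\dots,K$, set
> $$\theta^{(k)}=\theta^{(k-1)}-\tfrac1kH_N^{-1}\big(H_N\theta^{(k-1)}-U_{\xi_k}\big).$$

**Theorem 3.6 (Convergence of parameter iterates, reweighted gradients).** *For every $m\ge2$, $K\ge1$ and $u\in\mathbb R^p$, Algorithm 2 satisfies*

$$\mathbb E(u^\top\Delta_K)^2\le Cr_N(u).$$

*In particular, it attains the minimax rate $r_n(u)$ once $K\ge(n/m)^2$.*

## 4 Proof Overview

The argument has two parts. We show that the expected gradient $\mathcal I_m(\theta)(\theta-\theta^*)$ has curvature comparable to $J_m$. We then bound the error of the stochastic gradient in the dual norm.

For a given minibatch, put $\mathbf B=\mathbf K_\xi(1,\dots,1)$ and $\mathbf A(h)=\mathbf B^{-1/2}\mathbf K_\xi(h)\mathbf B^{-1/2}$. The matrices $\mathbf A(e_l)$ are positive semidefinite and sum to $I$. So the spectrum of $\mathbf A(h)$ lies in $[\min_lh_l,\max_lh_l]$. We have

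$$h^\top F_\xi(\theta)g=\tfrac12\operatorname{tr}[\mathbf A(\theta)^{-1}\mathbf A(h)\mathbf A(\theta)^{-1}\mathbf A(g)].$$

Hence, for $\theta,\theta'\in\Theta$,

$$h^\top F_\xi(\theta)h\asymp\|\mathbf A(h)\|_F^2,\qquad|h^\top(F_\xi(\theta)-F_\xi(\theta'))g|\le C|\theta-\theta'|\,\|\mathbf A(h)\|_F\|\mathbf A(g)\|_F.\tag{6}$$

A bar denotes the average over all $m$-subsets of $[n]$, as in $\bar G$.

### 4.1 Key Lemmas

The three lemmas below are proved in Appendix B.

**Lemma 4.1 (Curvature).** *Let $|\xi|=N\ge2$.*

1. *We have $c\|h\|_{J_N}^2\le\mathbb E\|\mathbf A(h)\|_F^2\le\|h\|_{J_N}^2$. Hence, by (6), for $\theta,\theta'\in\Theta$,*
$$cJ_N\preceq\mathcal I_N(\theta)\preceq CJ_N,\qquad\|(\mathcal I_N(\theta)-\mathcal I_N(\theta'))g\|_{H_N^{-1}}\le C|\theta-\theta'|\,\|g\|_{H_N}.$$
2. *We have $\mathbb EU_\xi=J_N\theta^*$ and $\operatorname{Cov}(U_\xi)\preceq CJ_N$.*

**Lemma 4.2 (Uniform statistical error).** *Let $|\xi|=m$ and $\mathcal E_\xi(\theta)=G_\xi(\theta)-\mathcal I_m(\theta)(\theta-\theta^*)$.*

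1. *There is a function $\eta_\xi$ of the minibatch with $\mathbb E\eta_\xi^2\le C$ such that, for all $\theta,\theta'\in\Theta$,*
$$\|\mathcal E_\xi(\theta)\|_{H_m^{-1}}\le\eta_\xi,\qquad\|\mathcal E_\xi(\theta)-\mathcal E_\xi(\theta')\|_{H_m^{-1}}\le\eta_\xi|\theta-\theta'|.$$
2. *With $\hat H=F_\xi(\theta^*)+I$,*
$$\mathbb E\Big[\sup_{\theta\in\Theta}\|Z_\xi(\theta)\|_{\hat H^{-1}}^2\,\Big|\,X_\xi\Big]\le C,\qquad\mathbb E\hat H^{-1}\preceq CH_m^{-1}.$$

**Lemma 4.3 (Limit points).** *Under fixed scaling, almost surely every limit point $\hat\theta$ of Algorithm 1 satisfies $\bar G(\hat\theta)^\top(\theta-\hat\theta)\ge0$ for all $\theta\in\Theta$.*

### 4.2 Proof of Theorem 3.1

Write $H=H_m$ and $r=r_m(u)$. Jensen's inequality gives $\mathbb E\bar\eta^2\le C$.

**Part 1.** Let $\hat\theta$ be a limit point and $\hat\Delta=\hat\theta-\theta^*$. Lemma 4.3 with $\theta=\theta^*$ gives

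$$\hat\Delta^\top\mathcal I_m(\hat\theta)\hat\Delta\le-\hat\Delta^\top\bar{\mathcal E}(\hat\theta)\le\bar\eta\|\hat\Delta\|_H.$$

Also $|\hat\Delta|^2\le C\|\hat\Delta\|_H$, because $\Theta$ is bounded and $H\succeq I$. Adding these inequalities and applying Lemma 4.1 yields

$$\|\hat\Delta\|_H\le C(1+\bar\eta).\tag{7}$$

The claim follows from $(u^\top\hat\Delta)^2\le r\|\hat\Delta\|_H^2$.

**Part 2.** Write $Z=Z_{\xi_k}(\theta^{(k-1)})$. By (1), the point projected at step $k$ is

$$\theta^*+(1-\tfrac1k)\Delta_{k-1}+\tfrac1kS_k^{-1}(\Delta_{k-1}+Z).$$

The sum of the first two terms lies in $\Theta$, and the projection is nonexpansive. Therefore

$$\Delta_k=(1-\tfrac1k)\Delta_{k-1}+\tfrac1kv_k,\qquad\|v_k\|_{S_k}\le\|\Delta_{k-1}+Z\|_{S_k^{-1}}.$$

By (6), $S_k\succeq c\hat H$, where $\hat H$ is formed from $\xi_k$. Thus

$$(u^\top v_k)^2\le C\,u^\top\hat H^{-1}u\,\Big(1+\sup_{\theta\in\Theta}\|Z_{\xi_k}(\theta)\|_{\hat H^{-1}}^2\Big).$$

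Conditioning on $X_{\xi_k}$ and using Lemma 4.2(2) gives $\mathbb E(u^\top v_k)^2\le Cr$. Since $\Delta_K=K^{-1}\sum_{k\le K}v_k$, convexity finishes the proof.

**Part 3.** Let $\lambda=\lambda_{\min}(J_m)$, which is at least one if $C_0\ge1$. Then $\mathcal I:=\mathcal I_m(\theta^*)$ is comparable to $H$. Put $h=\mathcal I^{-1}u$ and $Y_\xi=h^\top Z_\xi(\theta^*)$. The variable $Y_\xi$ is centered, and

$$\mathbb EY_\xi^2=u^\top\mathcal I^{-1}u\le C_1r,\qquad\|h\|_H^2\le Cr.$$

*Step 1: part of the score does not average out.* Let $Y_0=\mathbb E[Y_\xi\mid f]$, which is the same for all $m$-subsets. Take an auxiliary sample of size $Lm$ from the same $f$ and split it into $L$ minibatches. Let $Y'$ be the average of their $Y_\xi$. The minibatches are independent given $f$, so

$$\mathbb EY'^2\le\mathbb EY_0^2+C_1r/L.$$

Let $Z'$ be the vector $Z(\theta^*)$ of the whole auxiliary sample. For $y\sim\mathcal N(0,\mathbf K)$ and symmetric $\mathbf W,\mathbf W'$,

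$$\operatorname{Cov}(y^\top\mathbf Wy,\,y^\top\mathbf W'y)=2\operatorname{tr}(\mathbf W\mathbf K\mathbf W'\mathbf K).\tag{8}$$

Applying this given the inputs shows that $\mathbb E[Y'\,g^\top Z']=h^\top\mathcal Ig=u^\top g$. Also $\mathbb E(g^\top Z')^2\le C_2\|g\|_{H_{Lm}}^2$ by Lemma 4.1. Cauchy–Schwarz and (4) give $\mathbb EY'^2\ge r_{Lm}(u)/C_2$. If $C_0\ge2C_1C_2$, we conclude that $\mathbb EY_0^2\ge C_1r/L$.

The variable $Y_0$ is an average of polynomials of degree at most two in $f$. Gaussian hypercontractivity gives $\|Y_0\|_{L^4}\le3\|Y_0\|_{L^2}$ (Janson, 1997, Theorem 5.10). By Hölder's inequality, $\mathbb E|Y_0|\ge\|Y_0\|_{L^2}/9$. Since $\mathbb E[\bar Y\mid f]=Y_0$,

$$\mathbb E|\bar Y|\ge c\sqrt{r/L}.\tag{9}$$

*Step 2: limit points follow $\bar Y$.* Work on the event $\{\bar\eta\le\lambda^{1/6}\}$. By (7), every limit point has $\|\hat\Delta\|_H\le C\lambda^{1/6}$, and so $|\hat\Delta|\le C\lambda^{-1/3}$. This is less than $\delta$ if $C_0$ is large. Then $\hat\theta$ is interior and $\bar G(\hat\theta)=0$, which rearranges to

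$$\mathcal I\hat\Delta-\bar Z(\theta^*)=(\mathcal I-\mathcal I_m(\hat\theta))\hat\Delta+\bar{\mathcal E}(\theta^*)-\bar{\mathcal E}(\hat\theta).$$

Take the inner product with $h$. Lemmas 4.1 and 4.2 give

$$|u^\top\hat\Delta-\bar Y|\le C\sqrt r\,|\hat\Delta|\,(\|\hat\Delta\|_H+\bar\eta)\le C\sqrt r\,\lambda^{-1/6}.$$

The complementary event has probability at most $C\lambda^{-1/3}$. By Cauchy–Schwarz it contributes at most $C\sqrt r\,\lambda^{-1/6}$ to (9). Therefore

$$\mathbb E\liminf_K|u^\top\Delta_K|\ge\sqrt r\,(cL^{-1/2}-C\lambda^{-1/6}).$$

For large $C_0$ the right side is at least $\frac c2\sqrt{r/L}$. Jensen's inequality completes the proof. ∎

### 4.3 Proof of Theorem 3.6

The recursion gives $\theta^{(K)}=H_N^{-1}\hat U$, where $\hat U=K^{-1}\sum_{k\le K}U_{\xi_k}$.

Fix $h$. Given $f$, the variable $h^\top U_\xi$ is a U-statistic of order two in i.i.d. observations, with a kernel that does not depend on $s=|\xi|$. Its unconditional mean is therefore $h^\top J_N\theta^*$ for every $s$, by Lemma 4.1(2). By Hoeffding's (1948) variance formula and the law of total variance, its variance has the form

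$$v(s)=v_0+\frac{v_1}s+\frac{v_2}{s(s-1)},\qquad v_0,v_1,v_2\ge0.$$

As $m\le N\le n$, we have $v(n)\le v(N)$ and $v(m)\le2(N/m)^2v(N)\le2Kv(N)$. Given the data, the $U_{\xi_k}$ are i.i.d. with mean $U_{[n]}$. Hence

$$\operatorname{Var}(h^\top\hat U)=v(n)+\frac{v(m)-v(n)}K\le3v(N)\le C\|h\|_{J_N}^2.$$

With $h=H_N^{-1}u$, this bounds the variance of $u^\top\theta^{(K)}$ by $Cr_N(u)$. The bias is $-u^\top H_N^{-1}\theta^*$, whose square is at most $|\theta^*|^2r_N(u)$. ∎

## 5 Practical Considerations

### 5.1 Choice of Scaling

Fisher scaling needs no knowledge of $\mu$ or of the spectra, and it has no step size to tune. It is the natural choice when the kernels are nearly confounded. Diagonal scaling suffices for the additive models of Corollary 3.4, and for the noise variance in every model.

### 5.2 Computing the Weights

Each iteration of Algorithm 2 uses $O(m^2)$ evaluations of the weights. Computing the weights requires $\mu$ and the resolvent $R$, which can be expensive.

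For stationary kernels on a torus with uniform inputs they are explicit. Let $\lambda_j$ and $\lambda_j(h)$ be the Fourier coefficients of $\sum_lk_l$ and $\sum_{l\le M}h_lk_l$. Then $\beta_h$ is constant, and $a_h$ is a function of $x-x'$ with Fourier coefficients $\hat a_{h,j}$:

$$\beta_h=h_p+\sum_j\frac{\lambda_j(h)}{(1+N\lambda_j)^2},\qquad\hat a_{h,j}=\frac{\lambda_j(h)-\beta_h\lambda_j(2+N\lambda_j)}{(1+N\lambda_j)^2}.$$

## 6 Open Problems

1. Our analysis of Algorithm 1 keeps every variance away from zero and treats $M$ as fixed. Sparse selection from a large dictionary of kernels requires relaxing both conditions.
2. It would be useful to approximate the weights of Algorithm 2 cheaply from the observed inputs while keeping its rate.
3. For arbitrary kernels under diagonal scaling, our guarantee for the signal variances is asymptotic in $K$. The sharp dependence on $K$ remains open.

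## 7 Conclusion

Minibatch SGD recovers every learnable combination of variances in a sum of bounded kernels, without commutativity or eigendecay assumptions. The matrix $J_N$ determines the relevant rates. At $N=m$ it bounds the error floor of SGD, sharply under (5). At $N=n$ it gives the minimax risk, which reweighted minibatches of any size $m\ge2$ attain.

## Appendix A. Proofs of Theorems 3.2, 3.3 and 3.5 and Corollary 3.4

We use two further lemmas, proved in Appendix B.

**Lemma A.1 (Recursion).** *Let $A,a,b\ge0$. Suppose that $0\le v_k\le\bar v$ and*

$$v_k\le(1-3/k+A/k^2)v_{k-1}+a/k+b/k^2\quad\text{for all }k\ge1.$$

*Then $v_K\le C_A(\bar v/K^2+a+b/K)$, where $C_A$ depends only on $A$.*

**Lemma A.2 (Effect of the signal).** *Let $|\xi|=N$ and $\mathbf P=I-\mathbf B^{-1}$. Then $\mathbb E\operatorname{tr}\mathbf P\le d(N)$. Moreover, there is $\zeta_\xi$ with $\mathbb E\zeta_\xi^2\le C(1+d(N))^2$ such that, for all $\theta\in\Theta$,*

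$$\max_{l\le M}|G_{\xi,l}(\theta)|\le C\zeta_\xi,\qquad\Big|G_{\xi,p}(\theta)-\frac{N\theta_p-|\epsilon_\xi|^2}{2\theta_p^2}\Big|\le C\zeta_\xi .$$

We also need a bound on the noise coordinate. Since $NR\Sigma R=QR\preceq Q$,

$$N|\mathbb E\beta_h-h_p|=|\operatorname{tr}(D_hQR)|\le\sum_{l\le M}|h_l|d_l(N).$$

Together with $N(\mathbb E\beta_h)^2\le\|h\|_{J_N}^2$, this gives

$$|h_p|\le N^{-1/2}\|h\|_{J_N}+N^{-1}\sum_{l\le M}|h_l|d_l(N).\tag{10}$$

**Proof of Theorem 3.2.** Let $\pi$ be the product of squared-cosine densities vanishing on the boundary of $\Theta$. Its Fisher information $\mathcal I_\pi$ is a constant multiple of $I$. For $\theta^*\sim\pi$ and any $g\ne0$, the van Trees inequality (Gill and Levit, 1995) states that

$$\mathbb E(\hat\psi-u^\top\theta^*)^2\ge\frac{(u^\top g)^2}{g^\top(\mathbb E_\pi\mathcal I_n(\theta^*)+\mathcal I_\pi)g}.$$

By Lemma 4.1 and (4), the Bayes risk is at least $cr_n(u)$.

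Let $g\in\mathcal V$, and let $D^0$ be the compression of $D_g$ to $(\ker\Sigma)^\perp$. The series defining $\mathcal V$ equals $\|D^0\|_F^2$, and it bounds (3). Almost surely $R\phi(x)\in(\ker\Sigma)^\perp$, so

$$N\mathbb E\beta_g^2\le MN\,\mathbb E|D^0R\phi(x)|^2\le M\|D^0\|_F^2.$$

Thus $\sup_N\|g\|_{H_N}<\infty$. If $u^\top g\ne0$, then $\inf_Nr_N(u)>0$. A consistent estimator, clipped to the range of $u^\top\theta$ on $\Theta$, would have vanishing Bayes risk by dominated convergence. So none exists.

Conversely, suppose that $r_N(u)\not\to0$. Along a subsequence there are $g_N$ with $\|g_N\|_{H_N}=1$ that converge to some $g$ with $u^\top g\ne0$. By (10), $g_p=0$. Fatou's lemma applied to (3) shows that the series for $g$ is at most one. Hence $g\in\mathcal V$, and $u$ is not orthogonal to $\mathcal V$. ∎

**Proof of Theorem 3.3.** Constants may depend on $\kappa$. Write $\mathcal I=\mathcal I_m(\theta)$ for $\theta\in\Theta$.

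The entries of $F_\xi(\theta)$ are nonnegative, and

$$\sum_i\theta_iF_\xi(\theta)_{li}=\tfrac12\operatorname{tr}[\mathbf K_\xi(\theta)^{-1}\mathbf K_\xi(e_l)].$$

For $l=p$ this is at most $Cm$. For $l\le M$ it is at most $C\operatorname{tr}[(\mathbf K_\xi^{(l)}+I)^{-1}\mathbf K_\xi^{(l)}]$, whose mean is at most $Cd_l(m)$ by Lemma A.2 applied to $k_l$ alone. The assumed lower bound on $S$ therefore gives

$$0\le\mathcal I_{li}\le C\min\{s_l,s_i\},\qquad H_m\preceq CS.\tag{11}$$

Fix a coordinate $j$ and a constant $\Lambda>1$. We build a norm in which no coordinate has much more weight than $j$. Let $s_j=\sigma_0<\sigma_1<\cdots$ be the distinct values of $s_l$ that are at least $s_j$. Put

$$\omega_l=1\ \text{ if }s_l\le s_j,\qquad\omega_l=\prod_{t=1}^q\min\{1,\Lambda\sigma_{t-1}/\sigma_t\}\ \text{ if }s_l=\sigma_q.$$

Then $\omega_l\le1$ and $\omega_ls_l\le\Lambda^Ms_j$. If $s_l\le s_i$, then either $\omega_l=\omega_i$ or $1<\omega_l/\omega_i\le s_i/(\Lambda s_l)$. With (11), this gives for all $l,i$

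$$\big|\sqrt{\omega_l/\omega_i}-1\big|\,\mathcal I_{li}\le C\Lambda^{-1/2}\sqrt{s_ls_i}.\tag{12}$$

Let $\Omega=\operatorname{diag}(\omega_l)$, $\Delta=\theta-\theta^*$ and $z=\Omega^{1/2}\Delta$, so that $|z|\le C$. Lemma 4.1 and $S\preceq\kappa H_m$ give $z^\top\mathcal Iz\ge c\|z\|_S^2-C$. Choose $\Lambda$ large. Then (11) and (12) imply

$$\Delta^\top\Omega\mathcal I\Delta=\sum_{l,i}z_lz_i\sqrt{\omega_l/\omega_i}\,\mathcal I_{li}\ge c\|z\|_S^2-C,\qquad\|\Omega^{1/2}\mathcal I\Delta\|_{S^{-1}}\le C\|z\|_S .$$

Lemma 4.2 and (11) also give $\|\Omega^{1/2}\mathcal E_\xi(\theta)\|_{S^{-1}}\le C\eta_\xi$.

The projection acts coordinatewise. With $G=G_{\xi_k}(\theta^{(k-1)})$, it follows that

$$\|\Delta_k\|_{\Omega S}^2\le\|\Delta_{k-1}\|_{\Omega S}^2-2\alpha_k\Delta_{k-1}^\top\Omega G+\alpha_k^2\|\Omega^{1/2}G\|_{S^{-1}}^2 .$$

Let $v_k=\mathbb E\|\Delta_k\|_{\Omega S}^2$. The bounds above and Young's inequality give

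$$v_k\le(1-c\alpha_k+C\alpha_k^2)v_{k-1}+C(\alpha_k+\alpha_k^2),\qquad v_k\le Cs_j.$$

If $c\alpha_1\ge3$, Lemma A.1 yields $v_K\le C(s_j/K^2+1)$. Since $\omega_j=1$, dividing by $s_j$ proves the claim. ∎

**Proof of Corollary 3.4.** Let $\nu_l$ be the number of eigenvalues of $T_l$ that are at least $1/N$. Summing the eigenvalue bounds gives $1+\nu_l\asymp1+d_l(N)\asymp s_l(N)$.

Let $\varrho\le1/w_0$ be the density of $\bigotimes_l\mu_l$ with respect to $\mu$. Let $T_l'$ be the operator of $k_l$ on $L^2(\mu_l)$, which has the same nonzero eigenvalues as $T_l$. The mean-zero functions in the span of its first $\nu_l$ eigenfunctions form a space of dimension at least $\nu_l-1$.

For $v$ in this space, put $\tilde v(x)=v(x^l)\varrho(x)$. Integration against the product measure shows that

$$\langle\tilde v,T_i\tilde v\rangle=0\ \ (i\ne l),\qquad\langle\tilde v,T_l\tilde v\rangle=\langle v,T_l'v\rangle,\qquad\frac{|\tilde v|^2}N\le\frac{|v|^2}{Nw_0}\le\frac{\langle v,T_l'v\rangle}{w_0}.$$

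By the min–max principle, the operator in (3) has at least $\nu_l-1$ eigenvalues of modulus at least $|h_l|/(1+1/w_0)$. Thus $\|h\|_{H_N}^2\ge cs_l(N)h_l^2$ for $l\le M$. By (10) and $d_l(N)\le N$, the same holds for $l=p$.

Inequality (11) used only the lower bound on $S$, so it supplies the reverse comparison. Hence $H_N\asymp\operatorname{diag}(s_l(N))$, which proves part 1.

For $l\le M$, the ratio $s_l(Lm)/(Ls_l(m))$ tends to zero as $L\to\infty$, uniformly in $m\ge2$. Also $\lambda_{\min}(J_m)\to\infty$. So (5) holds with a constant $L$ for large $m$, and Theorem 3.1 gives part 2. ∎

**Proof of Theorem 3.5.** Put

$$\delta_k=\theta_p^{(k)}-\theta_p^*,\qquad\chi_\xi=\frac{|\epsilon_\xi|^2}{|\xi|}-\theta_p^*,\qquad a=\frac1n+\frac{(1+d(m))^2}{m^2}.$$

Let $g_k=G_{\xi_k,p}(\theta^{(k-1)})/m$. Lemma A.2 gives

$$\Big|g_k-\frac{\delta_{k-1}-\chi_{\xi_k}}{2(\theta_p^{(k-1)})^2}\Big|\le\frac{C\zeta_{\xi_k}}m .$$

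We have $\mathbb E\chi_\xi^2\le C/|\xi|$. Given $f$, the inputs, the errors and the earlier minibatches, $\chi_{\xi_k}$ has mean $\chi_{[n]}$. With $v_k=\mathbb E\delta_k^2$, Young's inequality therefore gives

$$2\mathbb E[\delta_{k-1}g_k]\ge\frac{3v_{k-1}}{4\theta_{\max}^2}-Ca,\qquad\mathbb Eg_k^2\le C\Big(v_{k-1}+\frac1m+a\Big).$$

Since $\delta_k^2\le(\delta_{k-1}-\alpha_kg_k)^2$ and $\alpha_1\ge4\theta_{\max}^2$, Lemma A.1 yields $v_K\le C(K^{-2}+(mK)^{-1}+a)$.

Lemma A.2 with $\xi=[n]$ gives

$$|\nabla\ell(\theta^{(K)})|\le C\big(|\delta_K|+|\chi_{[n]}|+\zeta_{[n]}/n\big).$$

Finally, $(1+d(N))/N$ is decreasing in $N$, so the last two terms have second moment at most $Ca$. ∎

## Appendix B. Proofs of Supporting Lemmas

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $Y$ is a function of independent $x_1,\dots,x_N$ and $Y_i$ does not depend on $x_i$, then

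$$\mathbb E|Y-\mathbb EY|^2\le\sum_i\mathbb E|Y-Y_i|^2.$$

Summing over coordinates extends it to complex and Hilbert-valued $Y$.

**Proof of Lemma 4.1.** Fix $h$, drop it from $D_h,\beta_h,a_h,\Gamma_h$, and let $J=\|h\|_{J_N}^2$. Put $\phi_i=\phi(x_i)$ and define $\Phi:\mathcal H\to\mathbb R^N$ by $(\Phi w)_i=\langle\phi_i,w\rangle$. Then $\mathbf K_\xi(h)=\Phi D\Phi^*+h_pI$ and $\mathbf B=\Phi\Phi^*+I$.

The operators $Q$ and $R$ commute, lie between $0$ and $I$, and satisfy $N\Sigma R=Q$. For a bounded operator $O$ and independent $x,x'\sim\mu$, this gives

$$N\mathbb E|OR\phi(x)|^2=\|O(QR)^{1/2}\|_F^2,\qquad N^2\mathbb E\langle R\phi(x),OR\phi(x')\rangle^2=\|(QR)^{1/2}O(QR)^{1/2}\|_F^2.\tag{13}$$

*Step 1: the upper bound.* Since $Q+R=I$,

$$\mathbf K_\xi(h)=\begin{pmatrix}\Phi&I\end{pmatrix}\begin{pmatrix}QDQ&QDR\Phi^*\\\Phi RDQ&\Phi RDR\Phi^*+h_pI\end{pmatrix}\begin{pmatrix}\Phi^*\\I\end{pmatrix}.$$

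The operator $\mathbf B^{-1/2}(\Phi\ \ I)$ has norm one. So $\|\mathbf A(h)\|_F$ is at most the Hilbert–Schmidt norm of the middle factor. The diagonal entries of its lower right block are $\beta(x_i)$. By (13),

$$\mathbb E\|\mathbf A(h)\|_F^2\le\operatorname{tr}(DQ^2DQ^2)+2\operatorname{tr}(DQ^2DQR)+\operatorname{tr}(DQRDQR)+N\mathbb E\beta^2.$$

The right side equals $J$, because $Q^2+QR=Q$.

*Step 2: a test matrix and its mean.* Let $\mathbf W$ have entries $W_{ii}=\beta(x_i)$ and $W_{ij}=\frac N{N-1}a(x_i,x_j)$ for $i\ne j$. Then $h^\top U_\xi=y_\xi^\top\mathbf Wy_\xi$.

Put $\rho_i=\sum_jW_{ij}\phi_j$ and $\psi(x)=\mathbb E[\rho_i\mid x_i=x]$. Integrating the definition of $a$ in its second argument gives

$$\psi=\beta\phi+Q(D+\Gamma)R\phi-\beta Q\phi-\Gamma R\phi=\beta R\phi+QDR\phi-R\Gamma R\phi .$$

Consequently

$$\Psi:=\mathbb E\,\Phi^*\mathbf W\Phi=N\mathbb E[\psi\otimes\phi]=R\Gamma+QDQ-R\Gamma Q=QDQ+R\Gamma R .$$

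For every $g\in\mathbb R^p$ it follows that

$$\mathbb E\operatorname{tr}[\mathbf W\mathbf K_\xi(g)]=\operatorname{tr}(\Psi D_g)+g_pN\mathbb E\beta=h^\top J_Ng.\tag{14}$$

*Step 3: the size of the test matrix.* For a Hilbert–Schmidt operator $O$, Cauchy–Schwarz and $|\phi|^2\le M$ give

$$\big(\operatorname{tr}[OR^{1/2}\Gamma R^{1/2}]\big)^2\le N\mathbb E\beta^2\cdot MN\,\mathbb E|OR^{1/2}\phi|^2\le MJ\|O\|_F^2.$$

Thus $\|R^{1/2}\Gamma R^{1/2}\|_F^2\le MJ$. By (2), $\|Q^{1/2}DQ^{1/2}\|_F^2$ and $N\mathbb E\beta^2$ are at most $J$. Also

$$N\mathbb E_{x'}\langle\phi(x),R\phi(x')\rangle^2=\langle\phi(x),QR\phi(x)\rangle\le M.$$

Apply these bounds and (13) to each term in the formulas for $a$, $\psi$ and $\Psi$. The result is

$$N^2\mathbb Ea^2+N\mathbb E|\psi|^2+\|\Psi\|_F^2\le CJ .$$

In particular, $\mathbb E\|\mathbf W\|_F^2\le2N^2\mathbb Ea^2+N\mathbb E\beta^2\le CJ$. Given $x_i$, the terms of $\rho_i$ are independent. Hence

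$$\mathbb E\|\mathbf W\Phi\|_F^2=\sum_i\mathbb E|\rho_i|^2\le N\mathbb E|\psi|^2+M\,\mathbb E\|\mathbf W\|_F^2\le CJ .$$

The terms of $\Phi^*\mathbf W\Phi$ that involve $x_i$ sum to

$$\rho_i\otimes\phi_i+\phi_i\otimes\rho_i-W_{ii}\,\phi_i\otimes\phi_i.$$

This has trace norm at most $C(|\rho_i|+|W_{ii}|)$. Efron–Stein therefore gives

$$\mathbb E\|\Phi^*\mathbf W\Phi-\Psi\|_F^2\le CJ,\qquad\operatorname{Var}\big(\operatorname{tr}[\mathbf W\mathbf K_\xi(\theta^*)]\big)\le CJ.\tag{15}$$

Combining these estimates,

$$\mathbb E\|\mathbf B^{1/2}\mathbf W\mathbf B^{1/2}\|_F^2=\mathbb E\big[\|\Phi^*\mathbf W\Phi\|_F^2+2\|\mathbf W\Phi\|_F^2+\|\mathbf W\|_F^2\big]\le CJ.\tag{16}$$

*Step 4: conclusion.* By (14), Cauchy–Schwarz and (16),

$$J=\mathbb E\operatorname{tr}[\mathbf B^{1/2}\mathbf W\mathbf B^{1/2}\mathbf A(h)]\le\big(CJ\,\mathbb E\|\mathbf A(h)\|_F^2\big)^{1/2}.$$

This is the lower bound in part 1. In part 2, the mean follows from (14) with $g=\theta^*$. For the variance, condition on the inputs. The expected conditional variance is at most $CJ$ by (8), (16) and $\mathbf K_\xi(\theta^*)\preceq\theta_{\max}\mathbf B$. The variance of the conditional mean is bounded in (15). ∎

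**Proof of Lemma 4.2.** Let $\mathcal U\subset\mathbb C^p$ be the set of points at sup-norm distance less than $\theta_{\min}/2$ from $\Theta$. For $\theta\in\mathcal U$, the matrix $\mathbf A(\theta)$ is complex symmetric and has norm at most $C$. It satisfies $\operatorname{Re}v^*\mathbf A(\theta)v\ge\theta_{\min}|v|^2/2$.

Hence $\mathbf V=\mathbf A(\theta)^{-1}$ is symmetric and holomorphic in $\theta$, with $\|\mathbf V\|\le C$. Taking $v=\mathbf Vw$ shows that $|w^\top\mathbf Vw|\ge c$ for every real unit vector $w$.

For a holomorphic function $\gamma$ on $\mathcal U$, put $[\gamma]=\sup_\Theta(|\gamma|+|\nabla\gamma|)$. The mean value property and Cauchy's estimate give $[\gamma]^2\le C\int_{\mathcal U}|\gamma|^2$. For random $\gamma$, therefore,

$$\mathbb E[\gamma]^2\le C\sup_{\theta\in\mathcal U}\mathbb E|\gamma(\theta)|^2,\tag{17}$$

and the same holds conditionally on $X_\xi$. Fix a real vector $h$ and $\theta\in\mathcal U$.

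*Step 1: randomness of the responses.* Apply (8) to the real and imaginary parts of $h^\top Z_\xi(\theta)$. This gives

$$\mathbb E\big[|h^\top Z_\xi(\theta)|^2\mid X_\xi\big]\le C\|\mathbf V\mathbf A(h)\mathbf V\|_F^2\le C\|\mathbf A(h)\|_F^2.\tag{18}$$

*Step 2: randomness of the inputs.* For $g\in\mathbb C^p$, let $Y=h^\top F_\xi(\theta)g$. Let $Y_i$ be the same quantity with observation $i$ deleted. Put

$$w_i=\frac{\mathbf B^{-1/2}e_i}{|\mathbf B^{-1/2}e_i|},\qquad\mathbf E_i=\frac{\mathbf Vw_iw_i^\top\mathbf V}{w_i^\top\mathbf Vw_i}.$$

Delete row and column $i$ of $\mathbf K_\xi(\theta)$, invert, and pad with zeros. By the block inverse formula, the result is $\mathbf B^{-1/2}(\mathbf V-\mathbf E_i)\mathbf B^{-1/2}$. Hence

$$2(Y-Y_i)=\operatorname{tr}[\mathbf E_i\mathbf A(h)\mathbf V\mathbf A(g)]+\operatorname{tr}[(\mathbf V-\mathbf E_i)\mathbf A(h)\mathbf E_i\mathbf A(g)].$$

Each term is the trace of a matrix of rank at most one. Each contains the vector $\mathbf A(h)\mathbf Vw_i$ or its transpose as a factor. So $|Y-Y_i|\le C|g|\,|\mathbf A(h)\mathbf Vw_i|$.

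Since $1/(\mathbf B^{-1})_{ii}\le\mathbf B_{ii}\le M+1$, we have

$$\sum_iw_iw_i^\top\preceq(M+1)\mathbf B^{-1}\preceq(M+1)I.$$

Efron–Stein and Lemma 4.1 now give

$$\mathbb E|h^\top(F_\xi(\theta)-\mathcal I_m(\theta))g|^2\le C|g|^2\,\mathbb E\|\mathbf A(h)\|_F^2\le C|g|^2\|h\|_{J_m}^2.\tag{19}$$

*Step 3: conclusion.* By (1), $\mathcal E_\xi(\theta)=(F_\xi(\theta)-\mathcal I_m(\theta))(\theta-\theta^*)-Z_\xi(\theta)$. Thus (17)–(19) give $\mathbb E[h^\top\mathcal E_\xi]^2\le C\|h\|_{H_m}^2$. Part 1 follows with $\eta_\xi^2=\sum_h[h^\top\mathcal E_\xi]^2$, where $h$ runs over the columns of $H_m^{-1/2}$.

The first claim of part 2 follows in the same way from (6), (17) and (18). Here we condition on $X_\xi$ and use the columns of $\hat H^{-1/2}$.

For the second claim, let $t=\|H_m^{-1/2}(F_\xi(\theta^*)-\mathcal I_m(\theta^*))\|$. By (19), $\mathbb Et^2\le C$. For every $h$,

$$c\|h\|_{H_m}^2\le h^\top(\mathcal I_m(\theta^*)+I)h\le\|h\|_{\hat H}^2+t\|h\|_{H_m}|h|.$$

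As $|h|\le\|h\|_{\hat H}$, this implies $H_m\preceq C(1+t^2)\hat H$. Invert and take expectations. ∎

**Proof of Lemma 4.3.** We use the Moreau envelope argument of Davis and Drusvyatskiy (2019). Fix the data; constants in this proof may depend on them. After a linear change of variables, $S=I$ and $\Theta$ is compact and convex. The $G_\xi$ are bounded on $\Theta$. Their average $\bar G$ is the gradient of the averaged minibatch loss $\bar\ell$, and it is $b$-Lipschitz for some $b>0$.

Let $\pi(\theta)$ minimize $\bar\ell(\vartheta)+b|\vartheta-\theta|^2$ over $\vartheta\in\Theta$, and let $V(\theta)$ be the minimum value. The objective is strongly convex, so $q(\theta)=|\pi(\theta)-\theta|^2$ is continuous. Moreover

$$(\pi(\theta)-\theta)^\top\bar G(\theta)\le\bar\ell(\pi(\theta))-\bar\ell(\theta)+\tfrac b2q(\theta)\le-\tfrac b2q(\theta).$$

Use $\pi(\theta^{(k-1)})$ as a candidate in the definition of $V(\theta^{(k)})$. Since the projection is nonexpansive,

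$$\mathbb E[V(\theta^{(k)})\mid\xi_1,\dots,\xi_{k-1}]\le V(\theta^{(k-1)})-b^2\alpha_kq(\theta^{(k-1)})+C\alpha_k^2 .$$

Thus $\sum_k\alpha_kq(\theta^{(k-1)})<\infty$ almost surely.

The steps have length $O(\alpha_k)$, and $\sum_k\alpha_k=\infty$. So the step sizes used inside any ball around a limit point $\hat\theta$ have an infinite sum. This forces $q(\hat\theta)=0$. The optimality condition for $\pi(\hat\theta)=\hat\theta$ is the claim. ∎

**Proof of Lemma A.1.** For $k>k_0=\lceil A\rceil+2$, the coefficient of $v_{k-1}$ is at most $1-2/k$. Hence

$$k(k-1)v_k\le(k-1)(k-2)v_{k-1}+ak+b.$$

Summing gives $K(K-1)v_K\le k_0^2\bar v+aK^2+bK$ for $K>k_0$. For $K\le k_0$, use $v_K\le\bar v$. ∎

**Proof of Lemma A.2.** With $\Phi$ as in the proof of Lemma 4.1, write

$$\Phi=\begin{pmatrix}\Phi&I\end{pmatrix}\begin{pmatrix}Q\\\Phi R\end{pmatrix}.$$

This gives

$$\operatorname{tr}\mathbf P=\|\mathbf B^{-1/2}\Phi\|_F^2\le\operatorname{tr}Q^2+\sum_i|R\phi_i|^2 .$$

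The right side has mean $d(N)$ and variance at most $Md(N)$.

Let $\mathbf f=(f(x_i))_{i\in\xi}$ and $\epsilon=\epsilon_\xi$, and define

$$\zeta_\xi=\operatorname{tr}\mathbf P+\epsilon^\top\mathbf P\epsilon+\mathbf f^\top\mathbf B^{-1}\mathbf f+|\epsilon^\top\mathbf B^{-1}\mathbf f| .$$

Condition on $X_\xi$. The two middle terms are nonnegative Gaussian quadratic forms with means at most $C\operatorname{tr}\mathbf P$. Their second moments are therefore at most $C(\operatorname{tr}\mathbf P)^2$. The last term has second moment at most $C\operatorname{tr}\mathbf P$. Hence $\mathbb E\zeta_\xi^2\le C(1+d(N))^2$.

Fix $\theta\in\Theta$. Put $t=\theta_p$, $\mathbf K=\mathbf K_\xi(\theta)$ and $\mathbf P_\theta=I-t\mathbf K^{-1}$. We have $c\,\Phi\Phi^*\preceq\mathbf K-tI\preceq C\,\Phi\Phi^*$, and inversion reverses the matrix order. So

$$0\preceq\mathbf P_\theta\preceq C\mathbf P,\qquad0\preceq I-\mathbf P_\theta\preceq C\mathbf B^{-1}.$$

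It follows that

$$\operatorname{tr}\mathbf P_\theta+\epsilon^\top\mathbf P_\theta\epsilon+\mathbf f^\top(I-\mathbf P_\theta)\mathbf f\le C\zeta_\xi.\tag{20}$$

For $l\le M$ we have $\mathbf K_\xi^{(l)}\preceq C(\mathbf K-tI)$. By (20),

$$|G_{\xi,l}(\theta)|\le C\big[\operatorname{tr}\mathbf P_\theta+y_\xi^\top\mathbf P_\theta(I-\mathbf P_\theta)y_\xi\big]\le C\zeta_\xi .$$

For the last coordinate,

$$2t^2G_{\xi,p}(\theta)=t(N-\operatorname{tr}\mathbf P_\theta)-\big|\epsilon-\mathbf P_\theta\epsilon+(I-\mathbf P_\theta)\mathbf f\big|^2 .$$

By (20), this differs from $Nt-|\epsilon|^2-2\epsilon^\top(I-\mathbf P_\theta)\mathbf f$ by at most $C\zeta_\xi$. To bound the cross term, use the identity

$$I-\mathbf P_\theta=\mathbf B^{-1}+\mathbf B^{-1}\Phi(tI-D_\theta)\Phi^*\mathbf K^{-1}.$$

Since $\mathbf B^{-1}\Phi\Phi^*\mathbf B^{-1}\preceq\mathbf P$ and $\mathbf K^{-1}\Phi\Phi^*\mathbf K^{-1}\preceq C\mathbf B^{-1}$,

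$$|\epsilon^\top(I-\mathbf P_\theta)\mathbf f|\le|\epsilon^\top\mathbf B^{-1}\mathbf f|+C(\epsilon^\top\mathbf P\epsilon)^{1/2}(\mathbf f^\top\mathbf B^{-1}\mathbf f)^{1/2}\le C\zeta_\xi .$$

This completes the proof. ∎

## References

- Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics* 1.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cao, J., Guinness, J., Genton, M. G. and Katzfuss, M. (2022). Scalable Gaussian-process regression and variable selection using Vecchia approximations. arXiv:2202.12981.
- Castruccio, S. (2026). Efficient estimation for Gaussian fields under infill asymptotics: a unified theory. arXiv:2612.19977.
- Chen, H., Zheng, L., Al Kontar, R. and Raskutti, G. (2022). Gaussian process parameter estimation using mini-batch stochastic gradient descent: convergence guarantees and empirical benefits. *Journal of Machine Learning Research* 23(227). arXiv:2111.10461.
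- Chen, J., Mu, W., Li, Y. and Li, D. (2023). On the identifiability and interpretability of Gaussian process models. *NeurIPS*. arXiv:2310.17023.
- Davis, D. and Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29.
- Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. *Advances in Neural Information Processing Systems* 11.
- Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. *Journal of Multivariate Analysis* 1.
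- Shoham, N. and Avron, H. (2025). Unbiased stochastic optimization for Gaussian processes on finite dimensional RKHS. arXiv:2508.20588.
- Stein, M. L. (1999). *Interpolation of Spatial Data*. Springer.
- Tang, W., Zhang, L. and Banerjee, S. (2021). On identifiability and consistency of the nugget in Gaussian spatial process models. *Journal of the Royal Statistical Society B* 83.
- Varin, C., Reid, N. and Firth, D. (2011). An overview of composite likelihood methods. *Statistica Sinica* 21.
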